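# Sharp Bounds for the Sufficient Reasons of EBMs with Interactions of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Summary.** A *sufficient reason* for a prediction of an Explainable Boosting Machine (EBM) is a set of features whose values force the prediction. The EBaMl paper [1] studies models without interaction terms. It proves that one sort finds a smallest sufficient reason for one margin, and that the ratio $(1-\alpha)\ln m$ is NP-hard for $m$ margins. This paper admits interaction terms, provided that the interaction graph has treewidth at most a fixed number $w$. It proves two guarantees, each with a lower bound.

First, a greedy algorithm reaches the ratio $(1+\varepsilon)\ln m$ in polynomial time, for each fixed $\varepsilon>0$ and all large $m$. The threshold therefore stays at $\ln m$. For $w\ge2$, the Strong Exponential Time Hypothesis shows that the exponent of the running time, of order $w/\varepsilon$, is necessary.

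Second, let the numbers of margins and bins be fixed, and let the scores be polynomially bounded relative to the margins. Then a polynomial-time algorithm uses at most $m(w+1)$ features more than the optimum. For $w\ge1$ and three bins, a guarantee of one feature fewer is NP-hard.

## 1 Claims and scope

The input is an EBM with rational tables, an instance, and a decision with $m$ margins. A binary classifier has one margin, an interval of a regressor has two, and a multiclass classifier has one for each rival class. Each feature has at most $q$ plausible bins. The input has $Z$ bits, and OPT is the smallest size of a sufficient set. The *excess* of a sufficient set is its size minus OPT. All claims assume that the interaction graph has treewidth at most $w$.

**Claim 1 (many margins).** Fix integers $w\ge0$ and $r\ge1$. A deterministic algorithm with running time $q^{w+1}Z^{2r+O(1)}$ has the ratio

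$$\Big(1+\frac{2(w+1)}r+o(1)\Big)\ln m\qquad(m\to\infty).$$

It needs no bound on the number of bins or on the scores (Theorem 2).

**Claim 2 (the price of the constant).** Assume the Strong Exponential Time Hypothesis (SETH), and let $w,r\ge2$ and $\delta>0$. In time $q^{O(1)}Z^{r-\delta}$, the constant in front of $\ln m$ cannot be below $1+(w-1)/r$ (Theorem 3). So for $w\ge2$ and a large exponent $a$, the best constant in time $q^{w+1}Z^a$ is $1+\Theta(w/a)$.

**Claim 3 (few margins).** Fix $m$, $w$ and $q$. The *spread* $\kappa$ is the largest amount by which one term can move a margin, divided by the guaranteed value of that margin at the instance. An algorithm that is polynomial in $Z$ and $\kappa$ has excess at most $m(w+1)$ (Theorem 4). For a binary classifier whose interactions form a forest, the excess is at most two.

**Claim 4 (the excess is optimal).** Let $m\ge1$, $w\ge1$ and $q\ge3$. Excess $m(w+1)-1$ is NP-hard, even for pairwise terms and $\kappa\le1$ (Theorem 5). Without a bound on $\kappa$, each constant excess is NP-hard (Corollary 2).

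**Earlier work.** The sort of [1, Theorem 3] goes back to results for linear models [2, 3], and it is known for additive models [4]. Section 10 of [1] lists interaction terms as a case outside its proof.

Refaeli, Elboher, Katz and Bassan [5] study neural additive models with interactions. They prove $\Sigma_2^P$-hardness in general. They find smallest sufficient sets with an NP oracle when the components of the interaction graph have bounded size. Here the components may have any size, and the algorithms use no oracle.

Without interactions, the problem is a covering integer program. Kolliopoulos and Young [6] give the ratio $O(\log m)$ for such programs, and Chen, Harris and Srinivasan [7] give $\ln m+O(\log\log m)$. Wolsey's analysis of the greedy [8] needs submodular gains. With interactions, the gains are neither additive nor submodular, so these results do not apply. Claim 1 is new for $w\ge1$, as far as the author knows. The sections below credit each borrowed technique where it appears.

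## 2 Model

This section adds interaction terms to the model of [1]. It then rewrites sufficiency as a bound on a loss.

**Glossary.**

| Term | Meaning |
|---|---|
| term | A table of scores that depends on a set of features. |
| fixed, free | A fixed feature keeps the bin of the instance. A free feature takes any plausible bin. |
| reserve | The worst-case margin when all features are fixed. |
| loss | The largest amount that the free features can take from a margin. |
| open | A margin is open while its loss is at least its reserve. |
| gain | The decrease of a loss when more features are fixed. |

**Notation 1. (data).** The set $I$ has $n$ features. Feature $i$ has a set $P_i$ of at most $q$ plausible bins, and the instance has the bin $c_i\in P_i$. A family $\mathcal E$ of nonempty subsets of $I$ lists the terms. Margin $k$ has a rational intercept $b_k$ and, for each $E\in\mathcal E$, a table $g_{k,E}:\prod_{i\in E}P_i\to\mathbb Q$. As in [1], an entry is a guaranteed score: the signed score minus $z$ deviations. The *interaction graph* $G$ joins two features when some term contains both.

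**Notation 2. (worst-case margin).** For a set $F$ of fixed features, let

$$W_k(F)=b_k+\min_{x:\,x_F=c_F}\ \sum_{E\in\mathcal E}g_{k,E}(x_E),$$

where $x$ ranges over $\prod_iP_i$. The set $F$ is *sufficient* iff $W_k(F)>0$ for each $k$. When each term has one feature, this agrees with [1].

**Notation 3. (reserve, loss and spread).** The reserve is $R_k=W_k(I)$. If some $R_k\le0$, no sufficient set exists, so assume $R_k>0$. Put

$$\lambda_{k,E}(x_E)=g_{k,E}(c_E)-g_{k,E}(x_E),\qquad \ell_k(F)=\max_{x:\,x_F=c_F}\ \sum_E\lambda_{k,E}(x_E).$$

Then $F$ is sufficient iff $\ell_k(F)<R_k$ for each $k$. The spread is $\kappa=\max_{k,E,x}|\lambda_{k,E}(x_E)|/R_k$.

Conversely, take any tables $\lambda_{k,E}$ that vanish at the instance, and any positive reserves. They come from a classifier with $z=0$: the predicted class has the score zero, and rival $k$ has the intercept $-R_k$ and the tables $\lambda_{k,E}$. The lower bounds therefore specify only these tables and the reserves.

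**Notation 4. (tree decomposition).** A tree decomposition of width at most $w$ is a tree $T$ with a *bag* $B_t\subseteq I$ of at most $w+1$ features at each node $t$. Adjacent features share a bag. The nodes whose bags contain feature $i$ form a nonempty connected set $T_i$.

The paper uses a *nice* decomposition. It is rooted, it has $N=O((w+1)n)$ nodes, its root bag is empty, and each node has at most two children. Write $\mathrm{top}(i)$ for the highest node of $T_i$. Different features have different top nodes. For fixed $w$, such a decomposition can be found in linear time [9; 10, Chapter 7]. Each term is a clique of $G$, so it lies in a bag.

## 3 The abstract result

The algorithm of Claim 1 uses only two properties of the loss. This section takes them as a definition.

**Definition 1. (separable problem).** A *separable problem* has a graph $G$ on $I$, a decomposition as in Notation 4, positive integers $R_1,\dots,R_m$, and functions $v_k:2^I\to\mathbb Z_{\ge0}$ with two properties.

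1. If $U\subseteq U'$, then $v_k(U)\le v_k(U')$.
2. If $U$ and $U'$ are disjoint and no edge joins them, then $v_k(U\cup U')=v_k(U)+v_k(U')$.

The loss, the *deficit* and the gain are

$$\ell_k(F)=v_k(I\setminus F),\qquad D_k(F)=\ell_k(F)-R_k+1,\qquad h_k(S\mid F)=\ell_k(F)-\ell_k(F\cup S).$$

Margin $k$ is open at $F$ iff $D_k(F)>0$. A set is sufficient iff no margin is open at it. Gains are not negative, and $v_k(\varnothing)=0$.

**Warning.** Single features can all have gain zero. Take two binary features, the instance $(0,0)$ and the loss $x_1+x_2-x_1x_2$. The loss stays 1 until both features are fixed. A greedy must therefore add sets of features.

For a set $C$ of nodes, let $B(C)$ be the union of their bags. A *region* of $C$ is a component of $T-C$. The *interior* of a set $Q$ of nodes is $U(Q)=\{i:T_i\subseteq Q\}$.

**Lemma 1. (regions add).** *If $F\supseteq B(C)$, then $\ell_k(F)=\sum_Qv_k(U(Q)\setminus F)$, where $Q$ ranges over the regions of $C$.*

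For $i\notin B(C)$, the set $T_i$ is connected and avoids $C$. So the interiors partition $I\setminus B(C)$. Adjacent features share a bag, so no edge joins two interiors. Property 2 gives the equation.

**Definition 2. (piece).** Fix an integer $r\ge1$. An *atom* is a single feature or a bag. A *piece* is a nonempty union of at most $2r+2$ atoms. The family $\mathcal S$ of pieces has at most $(n+N)^{2r+2}$ members. Put $\rho=1+2(w+1)/r$.

The next lemma replaces submodularity. Its construction splits a solution with a few separators, as Fomin, Lokshtanov, Raman and Saurabh do [11, Lemma 2]. The additional fact needed here is that one list of pieces bounds the gain for every margin and every set $A$.

**Lemma 2. (pieces carry the gain).** *For each $F^*\subseteq I$ there is a list of pieces $S_j$ with $\sum_j|S_j|\le\rho|F^*|$ such that, for each $A\subseteq I$ and each $k$,*

$$h_k(F^*\mid A)\le\sum_jh_k(S_j\mid A).$$

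**ASSUME:** a set $F^*$. **PROVE:** such a list exists.

⟨1⟩1 Place a token for each $i\in F^*$ at $\mathrm{top}(i)$. Visit the nodes from the leaves to the root. Each node collects its own token, if it has one, and the tokens that its children pass up.

- With at most $r$ tokens, the node passes them all up.
- With more, it becomes a *cut node*. It keeps them and passes up one new token, which stands for its bag.

⟨1⟩2 For a cut node $t$, let $S_t$ be the union of $B_t$ and the atoms of the tokens that $t$ keeps. Let $S_\infty$ be the union of the atoms of the tokens that leave the root. A node collects at most $2r+1$ tokens, so each of these sets is a piece or empty. Empty sets can be dropped at the end.

⟨1⟩3 The sizes sum to at most $\rho|F^*|$. Let there be $p$ cut nodes. Each keeps at least $r+1$ of the $|F^*|+p$ tokens, so $p\le|F^*|/r$. The bag of a cut node is used twice. The sum is thus at most $|F^*|+2(w+1)p$.

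⟨1⟩4 Add the sets to $A$ one at a time: first $S_\infty$, then ancestors before descendants. Let $F$ be the current set just before $S_t$. Then $h_k(S_t\mid F)\le h_k(S_t\mid A)$.

- ⟨2⟩1 $B_t\subseteq F$, because the token of $t$ went to an ancestor or left the root.
- ⟨2⟩2 The regions of $\{t\}$ are the subtrees of its children and, unless $t$ is the root, one upper region. Each feature of $S_t$ lies in a bag of the subtree of $t$. So $S_t$ avoids the interior of the upper region.
- ⟨2⟩3 No token from below $t$ passes $t$. So each feature of an earlier set lies in the bag of a node that is not below $t$. Hence $F$ and $A\cup B_t$ agree on the interiors of the lower regions.
- ⟨2⟩4 **Q.E.D.** Lemma 1 with $C=\{t\}$ gives $h_k(S_t\mid F)=\ell_k(A\cup B_t)-\ell_k(A\cup S_t)$. This is at most $h_k(S_t\mid A)$.

⟨1⟩5 **Q.E.D.** The sets together contain $F^*$, so their successive gains sum to at least $h_k(F^*\mid A)$. Apply ⟨1⟩4.

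From now on, $\theta\le\frac12$ is the inverse of a positive integer. A vector $y\in\mathbb Q_{\ge0}^{\mathcal S}$ has the *cost* $\|y\|=\sum_S|S|y_S$. A set $C$ of nodes is *fine* for $y$ iff each region $Q$ of $C$ has

$$\sum_{S:\,S\cap U(Q)\ne\varnothing}y_S\le\theta.$$

**Lemma 3. (a fine set).** *For each $y$, one pass over $T$ finds a fine set of at most $\|y\|/\theta$ nodes.*

Give $\mathrm{top}(i)$ the mass $\sum_{S\ni i}y_S$, and give the other nodes the mass zero. The total mass is $\|y\|$. From the leaves up, each node adds its mass to what its children pass. If the sum exceeds $\theta$, the node joins $C$ and passes zero. Otherwise it passes the sum. Each node of $C$ absorbs more than $\theta$, and each region has mass at most $\theta$. A piece that meets $U(Q)$ contributes at least $y_S$ to the mass of $Q$.

**Definition 3. (start).** A *start* is a pair $(y,C)$ such that $C$ is fine for $y$, and each margin $k$ that is open at $A=B(C)$ has

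$$\sum_Sy_S\min\Big(1,\frac{h_k(S\mid A)}{D_k(A)}\Big)\ge1.\tag{1}$$

Condition (1) adapts the knapsack-cover inequality of Carr, Fleischer, Leung and Phillips [12]. As in [12] and [6], it is needed only for one set $A$, which depends on $y$. The search for $y$ uses iterated reweighting, as in [13].

**Lemma 4. (finding a start).** *Let $K>0$ and $K\ge\rho\,\mathrm{OPT}$. The procedure below finds a start with $\|y\|=(1+\theta)K$ after at most $8K\theta^{-2}\ln|\mathcal S|$ updates.*

Each piece begins with the weight $\omega_S=1$. Let $\Omega$ be the current sum of the weights. Set

$$y_S=\frac{(1+\theta)K\,\omega_S}{|S|\,\Omega},$$

and take $C$ from Lemma 3. Stop if $(y,C)$ is a start. Otherwise choose a margin that violates (1), and let $\gamma_S$ be the minimum that appears in (1). Multiply each $\omega_S$ by $1+\theta\gamma_S/|S|$, and repeat.

**ASSUME:** $K\ge\rho\,\mathrm{OPT}$, and the procedure makes $p$ updates. **PROVE:** the bound on $p$.

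⟨1⟩1 Let $u=\theta/(1+\theta)$. An update adds $(u\Omega/K)\sum_Sy_S\gamma_S<u\Omega/K$ to $\Omega$. So $\ln\Omega\le\ln|\mathcal S|+pu/K$.

⟨1⟩2 Apply Lemma 2 to a smallest sufficient set $F^*$. In each update $\sum_j\gamma_{S_j}\ge1$, because $\sum_jh_k(S_j\mid A)\ge h_k(F^*\mid A)\ge D_k(A)$.

⟨1⟩3 Each update adds at least $\ln(1+\theta)$ to $\Psi=\sum_j|S_j|\ln\omega_{S_j}$. This follows from ⟨1⟩2 and from $\ln(1+\theta x)\ge x\ln(1+\theta)$ for $x\in[0,1]$.

⟨1⟩4 $\Psi\le K\ln\Omega$, because $\sum_j|S_j|\le K$ and $1\le\omega_S\le\Omega$. Also $\ln(1+\theta)=-\ln(1-u)\ge u+u^2/2$.

⟨1⟩5 **Q.E.D.** The steps give $p(u+u^2/2)\le K\ln|\mathcal S|+pu$, and $u\ge\theta/2$.

Fixing more features can destroy the gain of a piece. The next lemma shows that a start loses at most $\theta$ in this way, whichever features are fixed later.

**Lemma 5. (a start is stable).** *Let $(y,C)$ be a start, let $F\supseteq A=B(C)$, and let margin $k$ be open at $F$. Then*

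$$\sum_Sy_S\min\Big(1,\frac{h_k(S\mid F)}{D_k(A)}\Big)\ge1-\theta.$$

**ASSUME:** the conditions of the lemma. Write $D=D_k(A)$. **PROVE:** the inequality.

⟨1⟩1 For a region $Q$, let $X_Q=v_k(U(Q))-v_k(U(Q)\setminus F)\ge0$. By Lemma 1, $\sum_QX_Q=D-D_k(F)<D$. In particular, $k$ is open at $A$.

⟨1⟩2 Let $Q$ range over the regions whose interior meets $S$. Lemma 1 and Property 1 give

$$\begin{aligned}h_k(S\mid F)&=\sum_Q\big[v_k(U(Q)\setminus F)-v_k(U(Q)\setminus(F\cup S))\big]\\&\ge\sum_Q\big[v_k(U(Q))-X_Q-v_k(U(Q)\setminus S)\big]=h_k(S\mid A)-\sum_QX_Q.\end{aligned}$$

⟨1⟩3 Use $\min(1,a-b)\ge\min(1,a)-b$ for $b\ge0$. By ⟨1⟩2 and (1), the left side of the lemma is at least

$$1-\sum_Q\frac{X_Q}D\sum_{S:\,S\cap U(Q)\ne\varnothing}y_S,$$

where $Q$ now ranges over all regions.

⟨1⟩4 **Q.E.D.** Each inner sum is at most $\theta$, because $C$ is fine. Apply ⟨1⟩1.

**Definition 4. (greedy rule).** Given a start, let $A=B(C)$. For $F\supseteq A$, let

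$$\phi_k(F)=\theta+(1-\theta)\frac{D_k(F)}{D_k(A)}$$

if $k$ is open at $F$, and let $\phi_k(F)=0$ otherwise. Let $\Phi=\sum_k\phi_k$. Begin with $F=A$. While $F$ is not sufficient, add the piece $S$ that maximizes $(\Phi(F)-\Phi(F\cup S))/|S|$.

This is the coverage greedy of [14] and [1, Section 9] with three changes. It begins at $A$, it adds pieces, and it pays the bonus $\theta$ when a margin closes. The bonus keeps the size of the numbers out of the ratio.

**Lemma 6. (greedy bound).** *The greedy rule adds at most $\Lambda(1+\ln(m/\theta))$ features to $A$, where $\Lambda=\|y\|/(1-\theta)^2$. It takes at most $n$ steps.*

**ASSUME:** a start. **PROVE:** the two bounds.

⟨1⟩1 If $k$ is open at $F$, then $\theta<\phi_k(F)\le1$, and

$$\phi_k(F)-\phi_k(F\cup S)\ge(1-\theta)\,\phi_k(F)\min\Big(1,\frac{h_k(S\mid F)}{D_k(A)}\Big).$$

Indeed, the left side is $(1-\theta)h_k(S\mid F)/D_k(A)$ if $k$ stays open, and it is $\phi_k(F)$ otherwise.

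⟨1⟩2 Multiply by $y_S$, and sum over the pieces and the open margins. Lemma 5 gives

$$\sum_Sy_S\big(\Phi(F)-\Phi(F\cup S)\big)\ge(1-\theta)^2\,\Phi(F).$$

⟨1⟩3 The chosen piece therefore has $\Phi(F\cup S)\le(1-|S|/\Lambda)\Phi(F)$. Hence $|S|\le\Lambda$, and $S$ contains a new feature.

⟨1⟩4 At the beginning $\Phi\le m$, and before the last step $\Phi>\theta$. By ⟨1⟩3, the pieces before the last one have total size at most $\Lambda\ln(m/\theta)$.

⟨1⟩5 **Q.E.D.** by ⟨1⟩3 and ⟨1⟩4.

**Theorem 1. (separable problems).** *For each integer $r\ge1$, a deterministic algorithm finds a sufficient set of a separable problem with at most*

$$\Big(1+\frac{2(w+1)}r\Big)\Big(\ln m+O\big(\sqrt{(w+1)\ln m}+w+1\big)\Big)\mathrm{OPT}\tag{2}$$

*features. The constant in $O(\cdot)$ is absolute. For fixed $w$ and $r$, the number of steps and of evaluations of the $v_k$ is $n^{2r+2}$ times a polynomial in $n$, $m$ and the bit length of the numbers. The degree of this polynomial is absolute.*

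**ASSUME:** a separable problem. **PROVE:** the size and the time.

⟨1⟩1 Return $\varnothing$ if it is sufficient. Otherwise let $1/\theta=\big\lceil2+\sqrt{(\log_2m)/(w+1)}\big\rceil$. For $K=\rho,2\rho,\dots,n\rho$, run the procedure of Lemma 4 up to its bound on the updates. Run the greedy rule from each start that is found. Return the smallest result.

⟨1⟩2 The value $K=\rho\,\mathrm{OPT}$ gives a start. By Lemmas 3 and 6, its result has at most

$$\rho\,\mathrm{OPT}\cdot(1+\theta)\Big(\frac{w+1}\theta+\frac{1+\ln(m/\theta)}{(1-\theta)^2}\Big)$$

features. The factor after $\rho\,\mathrm{OPT}$ is $\ln m+O(\theta\ln m+(w+1)/\theta)$. This gives (2).

⟨1⟩3 Each update and each greedy step makes polynomially many passes over $\mathcal S$. The multipliers of one update have the common denominator $D_k(A)\,n!/\theta$. So the weights and their sums have polynomial bit length.

⟨1⟩4 **Q.E.D.** by ⟨1⟩2 and ⟨1⟩3.

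## 4 Application to EBMs

It remains to check Definition 1 for the model of Section 2, and to evaluate the loss.

**Theorem 2. (many margins).** *Fix $w\ge0$ and $r\ge1$. Let an EBM have an interaction graph of treewidth at most $w$, and let the decision have $m$ margins. A deterministic algorithm with running time $q^{w+1}Z^{2r+O(1)}$ returns a sufficient set that obeys (2), or reports correctly that none exists.*

**ASSUME:** the model of Section 2. **PROVE:** Theorem 1 applies within this time.

⟨1⟩1 Report that no set exists if some $R_k\le0$. Otherwise multiply all numbers by a common denominator. The tables and reserves become integers of polynomial length.

⟨1⟩2 Put $v_k(U)=\ell_k(I\setminus U)$. The choice $x=c$ gives $v_k\ge0$. Property 1 holds, because a larger $U$ allows more assignments.

⟨1⟩3 Property 2 holds. No term meets both $U$ and $U'$, and a term that meets neither contributes zero. The maximum thus splits into two independent maxima.

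⟨1⟩4 The usual dynamic program over $T$ evaluates $v_k(U)$ in time $q^{w+1}Z^{O(1)}$. It stores the best partial sum for each assignment of each bag.

⟨1⟩5 **Q.E.D.** by Theorem 1.

**Corollary 1. (the threshold).** *Fix $w\ge0$ and $\varepsilon>0$. For multiclass EBMs of treewidth at most $w$, the ratio $(1+\varepsilon)\ln m$ is possible in polynomial time for all large $m$. The ratio $(1-\varepsilon)\ln m$ is NP-hard.*

For the first statement, take $r=\lceil4(w+1)/\varepsilon\rceil$. The second is Corollary 5 of [1], which uses no interaction terms.

## 5 A better constant needs a larger exponent

This section combines two reductions of the same formula, so that their gaps multiply. It uses the following statements.

- **SETH** [15] implies that, for each $\delta>0$, no algorithm decides CNF satisfiability with $\nu$ variables in time $2^{(1-\delta)\nu}$ times a polynomial in the length of the formula.
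- **The gap of Set Cover** [16, 17]. For each $\alpha>0$, a polynomial-time reduction maps a CNF formula to a Set Cover instance with a universe $V$ and a positive integer $o$. If the formula is satisfiable, some cover has at most $o$ sets. Otherwise each cover has more than $(1-\alpha)\,o\ln|V|$ sets.

Fix $w,r\ge2$, and put $J=r+w-1$. Split the $\nu$ variables of a formula $\varphi$ into $r$ groups of at most $\lceil\nu/r\rceil$ variables, as Pătraşcu and Williams do [18]. A *leaf* is a group together with an assignment of its variables. The next lemma gives a constant gap. Karthik, Laekhanukit and Manurangsi [19] prove much larger gaps of this kind, but a short argument is enough here.

**Lemma 7. (tests).** *In time $2^{\nu/r}|\varphi|^{O(1)}$ one can list $|\varphi|^{O(1)}$ sets of leaves, called tests, with two properties. (a) The $r$ leaves of a satisfying assignment meet every test. (b) If $\varphi$ is not satisfiable, no set of at most $J$ leaves meets every test. The exponents depend on $r$ and $w$.*

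**ASSUME:** a formula $\varphi$. **PROVE:** the list exists.

⟨1⟩1 Let $Y$ be a set of at most $J^r$ clauses. The *type* of a leaf is its group together with the clauses of $Y$ that it satisfies. A set of types is *bad* if it has no $r$ members, one for each group, that together satisfy all of $Y$.

⟨1⟩2 For each $Y$ and each bad set, make one test: the leaves whose type is outside the bad set. Each $Y$ has a constant number of types, so the list has the stated size.

⟨1⟩3 (a) holds. A set that contains the types of those $r$ leaves is not bad.

⟨1⟩4 (b) holds. A set $X$ of at most $J$ leaves forms at most $J^r$ full assignments. Choose one false clause for each of them, and call the result $Y$. The types of $X$ form a bad set, and $X$ misses its test.

⟨1⟩5 **Q.E.D.** by ⟨1⟩2 to ⟨1⟩4.

**Theorem 3. (time against ratio).** *Assume SETH. Let $w,r\ge2$ be integers, let $0<\delta\le1$ and $\rho'<1+(w-1)/r$, and let $C_0$ be a constant. No algorithm with running time $O(q^{C_0}Z^{r-\delta})$ has the ratio $\rho'\ln m+C_0$ on all multiclass EBMs with pairwise terms and treewidth at most $w$.*

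**ASSUME:** such an algorithm and a formula $\varphi$. **PROVE:** satisfiability can be decided in time $2^{(1-\delta/r)\nu}|\varphi|^{O(1)}$.

⟨1⟩1 Choose $\alpha>0$ with $(1-\alpha)J/r>\rho'$, and map $\varphi$ to a Set Cover instance. Assume that each element lies in a set, since otherwise $\varphi$ is not satisfiable. Assume also that

$$\rho'\ln(r|V|)+C_0\le(1-\alpha)\tfrac Jr\ln|V|.$$

If this fails, $|V|$ is bounded by a constant, and the instance can be solved exactly.

⟨1⟩2 Make one *block* of features for each set of the instance. A block has a binary feature $x_u$ for each leaf $u$, a binary *hub* for each group, and $w-1$ *centers*. The bins of a center are 0 and the tests. The instance has the bin 0 everywhere.

⟨1⟩3 For a group $j$, the *checkers* of a block are its centers and the hub of $j$. A checker is *active* when its bin is not 0. An active center names its test. An active hub names the leaves of its group. If $d$ checkers are active, define the $j$-loss of the block as

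$$\sum_{\text{active checkers}}\big(1-\#\{\text{named leaves }u:x_u=0\}\big)-\binom d2.$$

This is a sum of terms on at most two features, and each term vanishes at the instance. Without its centers, a block is a forest of stars. So the treewidth is at most $w$.

⟨1⟩4 Call a block *safe for $j$* under a fixed set $F$ if both conditions below hold.

- The hub of $j$ or a leaf of group $j$ is fixed.
- All centers are fixed, or the fixed leaves meet every test.

The largest $j$-loss is 0 in a safe block, because each active checker names a fixed leaf. In any other block it is 1. There, one free checker can name a set of free leaves, which gives the value 1, and $d-\binom d2\le1$ for all $d$.

⟨1⟩5 Make a margin for each pair $(e,j)$ of an element and a group, so $m=r|V|$. Its loss is the sum of the $j$-losses of the blocks whose sets contain $e$. Its reserve is the number of these blocks. By ⟨1⟩4, $F$ is sufficient iff, for each $j$, the blocks that are safe for $j$ form a cover.

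⟨1⟩6 **Case** $\varphi$ is satisfiable. Fix the $r$ leaves of a satisfying assignment in each block of a smallest cover. By Lemma 7(a), $\mathrm{OPT}\le ro$. By ⟨1⟩1, the algorithm returns at most $(1-\alpha)Jo\ln|V|$ features.

⟨1⟩7 **Case** $\varphi$ is not satisfiable. Let $F$ be sufficient.

- ⟨2⟩1 Let a block be safe for $p\ge1$ groups. If all its centers are fixed, it has at least $p+w-1$ fixed features. Otherwise it has more than $J$, by Lemma 7(b). Both numbers are at least $pJ/r$, because $p\le r$.
- ⟨2⟩2 By ⟨1⟩5, the numbers $p$ of all blocks sum to more than $r(1-\alpha)o\ln|V|$.
- ⟨2⟩3 **Q.E.D.** Hence $|F|>(1-\alpha)Jo\ln|V|$.

⟨1⟩8 **Q.E.D.** The size of the output separates the two cases. The model has $q=|\varphi|^{O(1)}$ and $Z\le2^{\nu/r}|\varphi|^{O(1)}$, which gives the time.

## 6 Decisions with few margins

This section proves Claim 3. The algorithm solves a rounded model exactly. It then repairs the rounding error of each margin with a single bag.

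**Lemma 8. (one bag makes progress).** *For each set $F$ and each margin $k$, some node $t$ has $\ell_k(F\cup B_t)\le(1-1/N)\,\ell_k(F)$.*

**ASSUME:** a set $F$ and a margin $k$. **PROVE:** $\sum_t\ell_k(F\cup B_t)\le(N-1)\ell_k(F)$.

⟨1⟩1 An edge of $T$ splits the tree into two *sides* $Q$ and $Q'$. Their interiors are disjoint, and no edge of $G$ joins them. Properties 1 and 2 give

$$v_k(U(Q)\setminus F)+v_k(U(Q')\setminus F)\le\ell_k(F).$$

⟨1⟩2 The regions of $\{t\}$ are the far sides of the edges at $t$. By Lemma 1, $\sum_t\ell_k(F\cup B_t)$ is the sum of $v_k(U(Q)\setminus F)$ over both sides $Q$ of all edges.

⟨1⟩3 **Q.E.D.** Sum ⟨1⟩1 over the $N-1$ edges.

The next dynamic program stores every table of best responses that can occur. Zenklusen uses this method for matching interdiction [20].

**Lemma 9. (small integers).** *Fix $m$, $w$ and $q$. Let all entries $\lambda_{k,E}$ be integers of absolute value at most $M$, and let $L\ge0$. A smallest set $F$ with $\ell_k(F)\le L$ for all $k$ can be found in time polynomial in $Z$ and $M$.*

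**ASSUME:** such tables. **PROVE:** the algorithm exists.

⟨1⟩1 Give each term to one node whose bag contains it. Let $I_t$ be the union of the bags in the subtree of $t$.

⟨1⟩2 The *signature* of $F\subseteq I_t$ consists of $F\cap B_t$ and a table. The table has an entry for each margin and each assignment of $B_t$ that agrees with $c$ on $F\cap B_t$. The entry is the largest sum of the terms of the subtree, over the extensions to $I_t$ that agree with $c$ on $F$. A node has at most $2^{w+1}(2M|\mathcal E|+1)^{mq^{w+1}}$ signatures.

⟨1⟩3 For a child $s$ of $t$, the set $I_s$ meets $B_t$ and the set of the other child only inside $B_s\cap B_t$. So a set $F\subseteq I_t$ is a choice of $X\subseteq B_t$ and of sets $F_s\subseteq I_s$ that agree with $X$ on $B_s\cap B_t$.

⟨1⟩4 The set $X$ and the signatures of the $F_s$ determine this agreement and the number $|F|-\sum_s|F_s|$. They also determine the signature of $F$: add the terms of $t$ to the largest compatible entry of each child.

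⟨1⟩5 **Q.E.D.** Work up from the leaves, and keep one smallest set for each signature. At the root, the table is the vector of the losses $\ell_k(F)$.

**Theorem 4. (few margins).** *Fix $m$, $w$ and $q$. Let an EBM have treewidth at most $w$ and at most $q$ plausible bins per feature. Let the decision have $m$ margins with positive reserves and spread $\kappa$. A deterministic algorithm finds a sufficient set of at most $\mathrm{OPT}+m(w+1)$ features in time polynomial in $Z$ and $\kappa$.*

**ASSUME:** such a model, with at least one term. **PROVE:** the algorithm exists.

⟨1⟩1 Let $L=|\mathcal E|N$ and $\eta_k=R_k/L$. Replace each entry $\lambda$ of margin $k$ by $\lfloor\lambda/\eta_k\rfloor$. The new entries vanish at the instance and have absolute value at most $\kappa L+1$. The new loss $\ell'_k$ satisfies

$$\eta_k\ell'_k(F)\le\ell_k(F)\le\eta_k\big(\ell'_k(F)+|\mathcal E|\big).$$

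⟨1⟩2 By Lemma 9, find a smallest $F$ with $\ell'_k(F)\le L$ for all $k$. Each sufficient set meets these conditions, so $|F|\le\mathrm{OPT}$.

⟨1⟩3 By ⟨1⟩1, $\ell_k(F)\le(1+1/N)R_k$. For each $k$, try all nodes to find the node $t_k$ of Lemma 8. Then $\ell_k(F\cup B_{t_k})\le(1-1/N^2)R_k<R_k$.

⟨1⟩4 **Q.E.D.** The set $F\cup B_{t_1}\cup\dots\cup B_{t_m}$ is sufficient and has the stated size.

## 7 A smaller excess is NP-hard

The reduction starts from Partition, which is NP-complete [21]. The input is $s$ positive integers with sum $2H$. Divide them by $H$ to get $a_1,\dots,a_s$. The question is whether some subset of the $a_i$ has sum 1.

Let $w\ge1$. The construction has a scale $\mu\ge1$ and consists of $\beta$ disjoint *blocks*. A block has a *center* $p$ with bins $\{0,+,-\}$, and it has $s$ *items*. Item $i$ has a *switch* $e_i$ with bins $\{0,+,-\}$ and two *cliques* $K_i^+$ and $K_i^-$ of $w+1$ binary features each. One feature $u_i^\sigma$ of $K_i^\sigma$ is its *port*. The instance has the bin 0 everywhere.

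There is one margin. A clique with $d$ features in bin 1 contributes $d-\binom d2$ to the loss. This value is at most 1, and it equals 1 for $d=1$. Each block also contributes

$$\psi=-\mu[p\ne0]+\sum_{i=1}^s\ \sum_{\sigma\in\{+,-\}}[e_i=\sigma]\Big(u_i^++u_i^--1+\mu a_i\big(u_i^\sigma-[p\ne\sigma]\big)\Big).$$

A bracket is 1 when its condition holds and 0 otherwise. Let $n_0=\beta s$ be the number of items. The reserve is $R=n_0+1/H$.

All terms have at most two features and vanish at the instance. The graph of a block is a tree on the center, the switches and the ports, with one clique attached at each port. Its treewidth is $w$.

Given a set $F$, call a clique *full* if $F$ contains it, and *live* otherwise. A *spare* feature is a fixed feature outside the full cliques.

**Lemma 10. (the construction).** *(a) If Partition has a solution, then $\mathrm{OPT}\le(w+1)n_0$. (b) Let Partition have no solution. Let $F$ be sufficient, with $n_0+f$ full cliques and $b$ spare features. Then $f\ge0$. If $f=0$ or $\mu\ge H(n_0+1)$, then $\beta\le2b+3f$.*

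**ASSUME:** the construction above. **PROVE:** (a) and (b).

⟨1⟩1 (a) holds. Take a subset with sum 1. In each block, fix $K_i^-$ for $i$ in the subset and $K_i^+$ for the other $i$.

- ⟨2⟩1 Now $u_i^++u_i^-\le1$. So item $i$ adds at most $\mu a_iu_i^\sigma$ to $\psi$ if $e_i=p=\sigma\ne0$, and at most 0 otherwise.
- ⟨2⟩2 $\sum_ia_iu_i^\sigma\le1$ for both signs. Hence $\psi\le0$.
- ⟨2⟩3 **Q.E.D.** There are $n_0$ live cliques, so the loss is at most $n_0<R$.

⟨1⟩2 For (b), define the *base assignment*. It sets one free feature of each live clique to 1, and it takes the port whenever the port is free. All other features stay at 0. Its loss is $n_0-f$, the number of live cliques.

⟨1⟩3 Let $j$ items have two live cliques and no spare feature. Set their switches to $+$ in the base assignment. Each adds 1 to the loss. Sufficiency gives $n_0-f+j<R\le n_0+1$. So $0\le j\le f$.

⟨1⟩4 At most $b+f$ items have two live cliques, by ⟨1⟩3. The number of items with two full cliques is larger by exactly $f$. So it is at most $b+2f$.

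⟨1⟩5 Call a block *clean* if it has no spare feature and each of its items has exactly one full clique. By ⟨1⟩3 and ⟨1⟩4, at most $b+f+(b+2f)=2b+3f$ blocks are not clean.

⟨1⟩6 If $f=0$ or $\mu\ge H(n_0+1)$, no block is clean.

- ⟨2⟩1 **Assume** a clean block. Its live cliques split the numbers $a_i$ into two parts. Partition has no solution, so the part of some sign $\sigma$ has sum at least $1+1/H$.
- ⟨2⟩2 In the base assignment, set the center and the switches of this part to $\sigma$. The block then has $\psi\ge\mu/H$.
- ⟨2⟩3 **Q.E.D.** The loss is at least $n_0-f+\mu/H$. In both cases this is at least $R$, which contradicts sufficiency.

⟨1⟩7 **Q.E.D.** by ⟨1⟩1, ⟨1⟩3, ⟨1⟩5 and ⟨1⟩6.

**Theorem 5. (the optimal excess).** *Fix $m\ge1$ and $w\ge1$. Unless P = NP, no polynomial-time algorithm always returns a sufficient set with excess at most $m(w+1)-1$. This holds for classifiers with $m+1$ classes, pairwise terms, treewidth $w$, at most three bins per feature and $\kappa\le1$.*

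**ASSUME:** an instance of Partition. **PROVE:** such an algorithm decides it.

⟨1⟩1 Take $\mu=1$ and $\beta=2w+1$. Each entry has absolute value at most 3, and $R>3$. So $\kappa\le1$.

⟨1⟩2 Let Partition have no solution. A sufficient set has $(w+1)(n_0+f)+b$ features. By Lemma 10(b), $f\ge1$ or $b\ge w+1$. So $\mathrm{OPT}\ge(w+1)(n_0+1)$.

⟨1⟩3 Take $m$ disjoint copies of the construction, and let margin $k$ depend only on copy $k$. The optimum is at most $m(w+1)n_0$ if Partition has a solution. Otherwise it is at least $m(w+1)n_0+m(w+1)$.

⟨1⟩4 **Q.E.D.** An excess below $m(w+1)$ separates the two cases.

**Corollary 2. (the spread is needed).** *Let $w\ge1$. With no bound on $\kappa$, each constant excess is NP-hard, even for one margin and three bins.*

Take $\mu=H(n_0+1)$. If Partition has no solution, Lemma 10(b) shows that each sufficient set exceeds $(w+1)n_0$ by $(w+1)f+b\ge\beta/2$. Choose $\beta$ larger than twice the excess.

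## 8 Limits

- **Treewidth.** The algorithms need a structural assumption. With the loss $\sum_ix_i-\sum_{ij\in E(G)}x_ix_j$ on binary features, $\ell(\varnothing)$ is the independence number of $G$. So on arbitrary graphs it is coNP-hard even to check the empty set.
- **Running time.** The exponents are large. The exponent in Theorem 4 grows with $mq^{w+1}$. The paper reports no implementation.
- **The trade-off.** Theorems 2 and 3 match only up to a constant factor in the exponent. Theorem 3 does not cover forests.
- **The range of Theorem 5.** It concerns classifiers with $w\ge1$ and $q\ge3$. It gives no lower bound for models with only binary features, and it does not show that $2(w+1)$ is optimal for an interval of a regressor.
- **The objective.** Each feature has cost one. The proofs pay for whole bags, so they do not extend to arbitrary costs. The paper makes no new claim about the minimum change required.
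- **Computer check.** Unlike most proofs of [1], these proofs have not been checked in Lean. They assume exact rational arithmetic.
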